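# What Environment Invariance Costs: Greatest Invariant Representations and Worst-Case Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant prediction is usually justified by worst-case risk, but the known guarantees restrict where or how interventions act. They leave open the general case in which a stable effect of the label $Y$ lies downstream of an unstable one. We describe the whole family of invariant representations, allowing randomisation, and use the description to analyse that case. Suppose that the label is binary and that an intervention may depend on all earlier variables. Then the family has a greatest element, computed by one backward pass through the model. Its thresholds minimise worst-case classification cost among *all* classifiers, for every cost ratio and every set of intervened covariates. We also identify the graphs on which it generically improves on the stable blanket. For probabilistic prediction we find the sharp factor by which invariance can increase worst-case risk: it is $1+\pi/4$ for squared loss and infinite for logarithmic loss. Neither condition can be removed. Without either one, every invariant representation can be independent of $Y$ while some classifier is nearly perfect in every environment.

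## 1 Introduction

A predictor trained in one environment may be used in another, where some causal mechanisms have changed. A common response is to use only features given which the law of $Y$ stays fixed [1, 2, 3]. The resulting probabilities are calibrated in every environment [4].

A second response is to minimise the largest risk over the environments. When every covariate can be intervened on, both responses lead to the parents of $Y$ [2, 3, 5]. When only some can, the best invariant subset is the stable blanket [6], which is worst-case optimal under further conditions [7]. The stable blanket discards every descendant of an intervened child of $Y$. A diagnostic test is discarded, for example, if its accuracy depends on a preparation step that hospitals assign differently to sick and healthy patients.

We ask whether this loss comes from invariance itself or from the restriction to subsets. Is there a best invariant representation, and how far is it from worst-case optimal? The second question is that of Koyama and Yamaguchi [8]. The answers we know of are sufficient conditions for the gap to vanish.

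Our approach comes from Patel [9], who describes the entire family of invariant covariate sets by a condition on parents and a condition on descendants, and then reads off its least element. We carry out that programme for representations and look at the opposite end of the family. The descendant condition becomes one conditional independence for each intervened variable (Theorem 3). These constraints can be solved one at a time, starting from the last variable.

The solution is an invariant representation that dominates all others in every environment. Its thresholds are also worst-case optimal among all classifiers (Theorem 7). Invariance therefore costs nothing for binary classification, even on graphs where every invariant subset is useless.

Two conditions are needed. A *binary label* ensures that any collection of experiments has a greatest common garbling. *Recall* lets an intervention depend on everything that precedes it. If either is dropped, invariance can destroy all information about $Y$.

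Section 4 characterises the invariant family. Section 5 constructs its greatest element and determines when it improves on the stable blanket. Section 6 computes the sharp price of invariance under proper losses. Section 7 shows that both conditions are needed, and Section 8 treats estimation and computation.

## 2 Related Work

Rojas-Carulla et al. [2] prove that an invariant regression is minimax when everything except its conditional law may change. Christiansen et al. [5] study when the causal function is minimax. Pfister et al. [6] introduce the stable blanket, and Kühne, Schur and Peters [7] give sufficient conditions for its worst-case optimality. Graph surgery [10] uses interventional conditionals to retain more variables. Liu et al. [11] give a graphical condition for its optimality and otherwise search over subsets. Surgery predictors need not be calibrated in a given environment.

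For representations, worst-case optimality is known under a controllability condition [8], for purely spurious associations [12], and under additional conditions in models with one nuisance variable [13]. Theorem 7 places no condition on the stable mechanisms.

Our tools are classical. The comparison of experiments is due to Blackwell [14], and his order is a lattice for two states but not for more [15]. For a single intervened variable, our construction is the intersection of ROC regions used for equalised odds by Hardt, Price and Srebro [16]. The recursion combines the concavification of Aumann and Maschler [17] with robust dynamic programming [18]. A single statistic that is minimax at all thresholds also appears in the theory of Huber and Strassen [19], where it comes from a least favourable pair of laws. We do not require such a pair.

## 3 Preliminaries

### 3.1 Causal models and environments

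The label $Y$ takes finitely many values. The covariates $X=(C,X_1,\dots,X_d)$ take values in standard Borel spaces, and all functions and kernels are Borel. We factorise the joint law in the order $C,Y,X_1,\dots,X_d$ and write $H_j=(C,X_1,\dots,X_j)$. Some of the indices $1,\dots,d$ are *targets* and the rest are *stable*. For each $j$ we fix a reference probability kernel $\lambda_j(dx\mid h_{j-1})$.

**Assumption 1 (Modularity).** In every environment, $Y=y$ has probability $\eta_y(c)$ given $C=c$. Given $(H_{j-1},Y)=(h,y)$, a stable $X_j$ has density $p_j(x\mid h,y)$ with respect to $\lambda_j(\cdot\mid h)$.

**Assumption 2 (Recall).** The environments are all the laws obtained by choosing the law $\nu$ of $C$ from a fixed set $\mathcal N$ and, for each target $j$, any conditional density $q_j(x\mid h,y)$ with respect to $\lambda_j(\cdot\mid h)$.

For a target, $\lambda_j$ only specifies which values are available. We write $\mathcal E(\nu)$ for the environments in which $C\sim\nu$, and $P_\nu$ for the one with all $q_j\equiv1$.

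A *DAG model* consists of a directed acyclic graph on finite-valued variables, a set of target covariates, and fixed mechanisms for $Y$ and the other covariates. An environment assigns each target an arbitrary mechanism given its parents. Let $F$ consist of the targets that are children of $Y$, together with their descendants. Let $C$ collect the covariates outside $F$.

The law of $(C,Y)$ is the product of the mechanisms of these variables, and the factors involving $y$ are fixed. Hence $\eta$ is the same in all environments. It is the *stable-blanket predictor* [6]. List $F$ in topological order, take each $\lambda_j$ uniform, and let $\mathcal N$ be the set of laws of $C$ that occur. This gives a model satisfying Assumptions 1 and 2 whose environments include those of the DAG model.

### 3.2 Binary experiments

Let $\mathcal R$ be the set of concave functions on $[0,1]$ with $0\le r(s)\le\min(s,1-s)$. These functions are 1-Lipschitz. We extend them homogeneously to $a,b\ge0$ by $r(a,b)=(a+b)\,r(a/(a+b))$.

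For $r\in\mathcal R$, the formula $m_r((s,1])=(1+r'(s+))/2$, $0\le s<1$, defines a law on $[0,1]$ with mean $1/2$. Put
$$\mu^r_0(dt)=2(1-t)\,m_r(dt),\qquad \mu^r_1(dt)=2t\,m_r(dt).$$
Integration gives $r(s)=2\int\min(s,t)\,m_r(dt)-s$, or equivalently
$$r(a,b)=\int\min(a\,d\mu_0^r,\ b\,d\mu_1^r).\tag{1}$$
Thus $r$ is the Bayes risk for testing $\mu_0^r$ against $\mu_1^r$. We use two standard facts [14].

**(F1)** Let $\mu_0,\mu_1$ be any two laws, and put $r(a,b)=\int\min(a\,d\mu_0,b\,d\mu_1)$. Then $r\in\mathcal R$, and $T=d\mu_1/d(\mu_0+\mu_1)$ has law $\mu_y^r$ under $\mu_y$.

**(F2)** If $r\le\tilde r$ in $\mathcal R$, some Markov kernel maps $\mu_y^r$ to $\mu_y^{\tilde r}$ for both $y$. We call it a *garbling*. If $r$ and $\tilde r$ depend measurably on a parameter, the garbling can be chosen to do so too.

For (F2), the inequality says that $m_{\tilde r}$ precedes $m_r$ in convex order. Two probability kernels that are pointwise in convex order admit a martingale coupling that is measurable in the parameter [20]. Take such a coupling, with $\mathbb E[T\mid\tilde T]=\tilde T$. The conditional law of $\tilde T$ given $T$ is the required kernel.

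## 4 The Invariance Criterion

### 4.1 Definition

A *representation* $\Phi$ is the output of a Markov kernel applied to $X$. The kernel is the same in every environment and has no access to $Y$. Subsets and deterministic feature maps are special cases.

**Definition 1 (Invariant representation).** $\Phi$ is *invariant with score* $w$ if $Q(Y=y\mid\Phi)=w_y(\Phi)$ almost surely, for every label $y$ and environment $Q$. Here $w$ takes values in the probability simplex.

Distinctions between values of $\Phi$ that already determine the same label play no role. We write $\Phi^\circ$ for $\Phi$ with each set $\{w_y=1\}$ collapsed to a point. The score is a function of $\Phi^\circ$.

### 4.2 Relation to conditional independence

An intervention on a child of $Y$ can be chosen separately for each label. This turns invariance of a conditional law into invariance of a joint law.

**Lemma 2 (Splicing).** *Let $Q,Q'$ be environments with the same law of $Y$. Suppose that, for each $y$, the law agreeing with $Q'$ on $\{Y=y\}$ and with $Q$ elsewhere is an environment. If $\Phi$ is invariant, then $(Y,\Phi^\circ)$ has the same law under $Q$ and $Q'$.*

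The lemma applies to any two members of $\mathcal E(\nu)$. In a DAG model, it applies to any two environments that differ only at children of $Y$.

**Theorem 3 (The invariant family).** *Under Assumptions 1 and 2, $\Phi$ is invariant with score $w$ if and only if the following hold under $P_\nu$ for every $\nu\in\mathcal N$:*

*(a) the conditional law of $Y$ given $\Phi$ is $w(\Phi)$;*

*(b) $\Phi^\circ\perp\!\!\!\perp X_j\mid (H_{j-1},Y)$ for every target $j$.*

The proofs are in Appendix A. Condition (a) concerns shifts in $C$, and can always be met by a representation that retains $C$. Condition (b) replaces the exclusion of descendants in [9]. It allows $\Phi$ to read a target, provided that it does so only to cancel that target's effect on the output.

## 5 What Invariance Achieves

**Assumption 3 (Binary label).** $Y\in\{0,1\}$.

A *classifier* is a function $k(x)\in[0,1]$, the probability of predicting $1$. For $\theta\in(0,1)$, its cost is
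$$R_\theta(k,Q)=\mathbb E_Q\big[\theta(1-Y)k(X)+(1-\theta)Y(1-k(X))\big].$$

### 5.1 Subsets and surgery can both fail

**Example 4.** Let $Y$ be a fair bit, and let the bit $W$ be a target and a child of $Y$. Let $Z$ copy either $Y$ or $W$, according to a hidden fair coin.

The stable blanket is empty, so its error is $1/2$. Thresholding the surgery predictor $P(Y\mid Z,\mathrm{do}(W))$ at $1/2$ returns $Z$. Its error is also $1/2$ in the environment $W=1-Y$.

Now let $\Phi=Z$ when $Z\ne W$. When $Z=W$, let $\Phi=Z$ with probability $2/3$ and $\Phi=1-Z$ otherwise. If $W=Y$, then $\Phi=Y$ with probability $2/3$. If $W\neq Y$, this probability is $\frac12+\frac12\cdot\frac13=\frac23$. So $\Phi$ is invariant and has error $1/3$ in every environment.

### 5.2 A greatest element, under two conditions

Define functions $r_j(h_j;\cdot)\in\mathcal R$ backwards, starting from $r_d(h_d;a,b)=\min(a,b)$. At a stable index, put
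$$r_{j-1}(h;a,b)=\int r_j\big(h,x;\ a\,p_j(x\mid h,0),\ b\,p_j(x\mid h,1)\big)\,\lambda_j(dx\mid h).\tag{2}$$
At a target, put
$$r_{j-1}(h;\cdot)=\operatorname{cav}\Big(s\mapsto\operatorname*{ess\,sup}_{x\sim\lambda_j(\cdot\mid h)}r_j(h,x;s)\Big),\tag{3}$$
where $\operatorname{cav}$ denotes the least concave majorant.

Given an observation $X$, set $T_d=1/2$ and again work backwards. At a stable index, apply Bayes' rule:
$$T_{j-1}=\frac{T_j\,p_j(X_j\mid H_{j-1},1)}{T_j\,p_j(X_j\mid H_{j-1},1)+(1-T_j)\,p_j(X_j\mid H_{j-1},0)}.$$
At a target, obtain $T_{j-1}$ from $T_j$ by the garbling from $r_j(H_j;\cdot)$ to $r_{j-1}(H_{j-1};\cdot)$. Finally, put
$$\Phi^*=(C,T_0),\qquad S^*=\frac{\eta_1(C)T_0}{\eta_1(C)T_0+\eta_0(C)(1-T_0)}.$$
Any undefined step occurs with probability zero, and we let it return $1/2$.

**Lemma 5 (Realisation).** *In every environment, the law of $T_j$ given $(H_j,Y)=(h,y)$ is $\mu_y^{r_j(h;\cdot)}$.*

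The same recursion bounds the performance of every classifier. For a function $g\ge0$ of $X$, define $\overline{\mathbb E}_y[g](c)$ by eliminating $x_d,\dots,x_1$ in turn. A stable variable is integrated against its mechanism at label $y$. A target is removed by taking the essential supremum under $\lambda_j$. This operator is monotone and positively homogeneous.

**Lemma 6 (Worst cases).** *For all $g_0,g_1\geq 0$,*
$$\sup_{Q\in\mathcal E(\nu)}\mathbb E_Q\,g_Y(X)=\int\big(\eta_0\overline{\mathbb E}_0[g_0]+\eta_1\overline{\mathbb E}_1[g_1]\big)\,d\nu.\tag{4}$$
*For every classifier $k$, every $c$ and all $a,b\ge0$,*
$$a\,\overline{\mathbb E}_0[k](c)+b\,\overline{\mathbb E}_1[1-k](c)\ \ge\ r_0(c;a,b).\tag{5}$$

Write
$$V_\theta(\nu)=\int r_0\big(c;\ \theta\eta_0(c),\ (1-\theta)\eta_1(c)\big)\,\nu(dc).$$

**Theorem 7 (The greatest invariant representation is worst-case optimal).** *Under Assumptions 1–3, the following hold.*

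*(i) $\Phi^*$ is invariant, and $Q(Y=1\mid\Phi^*)=S^*$ in every environment.*

*(ii) For all $\theta$ and $\nu$, the rule $\mathbf 1\{S^*>\theta\}$ has cost $V_\theta(\nu)$ throughout $\mathcal E(\nu)$, and*
$$V_\theta(\nu)=\min_k\ \sup_{Q\in\mathcal E(\nu)}R_\theta(k,Q).$$
*In particular, this rule minimises the worst-case cost over all environments.*

*(iii) If $\Phi$ is invariant with score $w$, then $w_1(\Phi)$ precedes $S^*$ in convex order in every environment. Hence $\Phi$ never has smaller Bayes risk than $\Phi^*$, for any loss.*

The proofs are in Appendix B. In Example 4 the recursion gives $r_0(s)=\min(s,\frac13,1-s)$, so the error $1/3$ is optimal.

Randomisation can be avoided at a given cost ratio when the covariates are continuous. The following is a purification argument in the manner of [21].

**Proposition 8 (Deterministic representations).** *Suppose in addition that the last stable variable has atomless conditional laws. For every $\theta$ there is a deterministic worst-case optimal classifier $B(X)\in\{0,1\}$ such that $(C,B)$ is invariant.*

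### 5.3 When the stable blanket suffices

The next result holds for every graph and every target set. It does not assume that the DAG model has recall.

**Theorem 9 (Graphical criterion).** *Consider a DAG model with a binary label in which every variable has at least two values.*

*(i) If every child of $Y$ in $F$ is a target, no invariant representation has smaller Bayes risk than the stable blanket, in any environment or for any loss.*

*(ii) Otherwise, for Lebesgue-almost every choice of the fixed mechanisms, $\Phi^*$ is invariant and has strictly smaller risk than the stable blanket, in every environment and for every strictly proper loss.*

## 6 The Price of Invariance for Probabilistic Prediction

Proper losses are mixtures of classification costs [22]. Let $\omega$ be positive and continuous on $(0,1)$, and suppose that
$$\ell_0(t)=\int_0^t\theta\,\omega(\theta)\,d\theta,\qquad \ell_1(t)=\int_t^1(1-\theta)\,\omega(\theta)\,d\theta$$
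are finite for $0<t<1$. Squared loss has $\omega=2$, and logarithmic loss has $\omega=1/(\theta(1-\theta))$.

Theorem 7 does not make $S^*$ minimax for such a loss, because the worst environment for a competing predictor can vary with $\theta$. The largest possible gap has an explicit form. For $u,v>0$, put
$$\psi(u,v)=\max_{0<t<1}\min\Big(\frac{u}{\ell_0(t)},\frac{v}{\ell_1(t)}\Big),$$
and define
$$\Gamma(\ell)=\sup_{0<a<1}\int_0^1\psi\big(\theta a,\ (1-\theta)(1-a)\big)\,\omega(\theta)\,d\theta.$$

**Theorem 10 (Sharp price of invariance).** *Under Assumptions 1–3, if $\Gamma(\ell)$ is finite, every predictor $f(X)\in[0,1]$ satisfies*
$$\sup_Q\mathbb E_Q\,\ell_Y(S^*)\ \le\ \Gamma(\ell)\,\sup_Q\mathbb E_Q\,\ell_Y(f(X)).$$
*For every $\gamma<\Gamma(\ell)$, there is a model with one target and one stable covariate in which every invariant representation has Bayes risk greater than $\gamma$ times the minimax risk. For squared loss $\Gamma=1+\pi/4$, and for logarithmic loss $\Gamma=\infty$.*

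The proof is in Appendix C. The constant does not depend on the number of covariates or targets.

## 7 Necessity of the Two Conditions

With three labels, two informative experiments can have no informative common garbling. This loss can recur at every step of the model.

**Proposition 11 (Three labels).** *For every $n$ there is a model satisfying Assumptions 1 and 2, with three equally likely labels and $2n$ binary covariates, in which every invariant representation is independent of $Y$. In the same model, some classifier has error at most $2e^{-n/25}$ in every environment.*

For recall we give an exact criterion when all targets are children of $Y$. Let $S_j$ be the set of parents of target $j$ that are not targets, so that $Y\in S_j$. Call the targets *nested* if

- the sets $S_j$ are totally ordered by inclusion, and
- $S_i\subseteq S_j$ whenever target $i$ is a parent of target $j$.

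A single target is always nested.

**Theorem 12 (Nested information).** *Let $G$ be a DAG whose targets are all children of a binary label $Y$.*

*(i) If the targets are nested, every DAG model on $G$ has a greatest invariant representation, and its thresholds are worst-case optimal for all $\theta$.*

*(ii) If they are not nested, then for every $\varepsilon>0$ there is a DAG model on $G$, extended by one stable sink, with the following properties. The label is uniform, every invariant representation is independent of it, and some classifier has error at most $\varepsilon$ in every environment.*

Adding a stable sink does not affect nestedness. It is therefore the exact condition on the parent sets of the targets.

The reason for (ii) is that invariance with a given score is a linear constraint on the joint law. It extends to affine combinations of environments, whereas a worst-case bound extends only to convex ones. For two separately informed targets, the affine combinations include the non-signalling boxes of Popescu and Rohrlich [23, 24]. Appendix D applies this to the game of Buhrman and Massar [25].

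## 8 Estimation and Algorithm

The construction uses only $\eta$ and the stable mechanisms. When the targets are known, one environment with full support determines it. In this section the state spaces are finite.

**Proposition 13 (Plug-in guarantee).** *Under Assumptions 1–3, suppose that the estimates of $\eta$ and of each stable mechanism are within total variation $\delta$ of the truth at every configuration. Build $\widehat\Phi$ and $\widehat S$ from these estimates. For every $\theta$, the worst-case cost of $\mathbf 1\{\widehat S>\theta\}$ exceeds the minimum by at most $2(d+1)\delta$. Moreover,*
$$\big|\mathbb E_Q[(Y-\widehat S)\,g(\widehat\Phi)]\big|\le2(d+1)\delta$$
*for every environment $Q$ and every $|g|\le1$.*

*Proof.* Give the true and fitted models the same $\nu$ and the same target mechanisms. Coupling one variable at a time puts their joint laws within total variation $(d+1)\delta$. Apply Theorem 7 in the fitted model and transfer the conclusions. ∎

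The algorithm has two stages. The first tabulates (2) and (3) and finds each garbling by linear programming. The second runs the backward pass on a new observation. Each $r_j(h;\cdot)$ is piecewise linear, and neither operation produces more kinks than its inputs have in total. The tables therefore have size polynomial in the number of joint configurations of $X$, which in general is exponential in $d$.

## 9 Discussion

Under recall, the failure of invariant subsets to be minimax for binary classification is caused by the restriction to subsets. An unstable variable is still useful, because it tells the predictor how to garble the evidence that follows it. After this garbling, the evidence has the same meaning whichever value the intervention chose.

The results have limits. Targets must be known and observed. Interventions are unrestricted within their support, and invariance can cost more when they are small. Theorem 12 treats targets that are children of $Y$, and we have no exact criterion for arbitrary target sets without recall. In that setting $\Phi^*$ remains invariant and Theorem 9 applies, but worst-case optimality is guaranteed only against the larger class of Assumption 2.

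## 10 Conclusion

For a binary label and interventions with recall, the invariant representations have a greatest element. It is calibrated in every environment and minimax for every classification cost. Under squared loss it is within the sharp factor $1+\pi/4$ of minimax. With a third label, or with interventions whose information is not nested, no finite factor holds even for classification.

## A Proofs for Section 4

Throughout the appendices, conditional laws given $(H_j,Y)$ are the versions obtained by composing the kernels of the model.

**Proof of Lemma 2.** For an environment $R$, write $R_y(d\phi)=R(Y=y,\Phi\in d\phi)$. Invariance gives
$$(1-w_y)R_y=w_y\sum_{y'\ne y}R_{y'}.$$
The right side is the same for $Q$ and for the splice that uses $Q'$ on $\{Y=y\}$. Hence $Q_y$ and $Q'_y$ agree on $\{w_y<1\}$. They have equal total mass, so they also give equal mass to $\{w_y=1\}$. That set is a single value of $\Phi^\circ$. ∎

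**Proof of Theorem 3.** Fix $\nu$. For a function $g$ of $(Y,\Phi^\circ)$ with values in $[0,1]$, put $M_j=\mathbb E_{P_\nu}[g\mid H_j,Y]$. Condition (b) says that $M_j=M_{j-1}$ almost surely under $P_\nu$, for every target $j$ and every such $g$.

Suppose that $\Phi$ is invariant. Then (a) holds by definition. For a target $j$, the function $q_j=1+M_j-M_{j-1}$ is a conditional density with respect to $\lambda_j$. Let $Q$ use it and otherwise agree with $P_\nu$. By Lemma 2,
$$0=\mathbb E_Qg-\mathbb E_{P_\nu}g=\mathbb E_{P_\nu}[(M_j-M_{j-1})g]=\mathbb E_{P_\nu}(M_j-M_{j-1})^2.$$
This proves (b).

Conversely, assume (a) and (b), and let $Q\in\mathcal E(\nu)$. Since $Q\ll P_\nu$, we have $M_j=M_{j-1}$ almost surely under $Q$ at each target. At stable indices the two laws use the same kernel. Thus $(M_j)$ is a $Q$-martingale, and
$$\mathbb E_Qg=\mathbb E_QM_d=\mathbb E_QM_0=\mathbb E_{P_\nu}g.$$
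By (a), the $Q$-conditional law of $Y$ given $\Phi^\circ$ is therefore the score. On $\{w_y=1\}$ we have $Y=y$ almost surely, and outside these sets $\Phi=\Phi^\circ$. The same conditional law thus holds given $\Phi$. ∎

## B Proofs for Section 5

The recursions preserve measurability. The essential supremum of a nonnegative function under a probability kernel is the limit of its $L^n$ norms. The concave majorant of a Lipschitz function is a supremum over chords with rational endpoints. The result of (3) lies in $\mathcal R$ because $\min(s,1-s)$ is concave. The result of (2) lies in $\mathcal R$ by the next proof.

**Proof of Lemma 5.** For $j=d$, both laws are the point mass at $1/2$. Assume the claim for $j$, and fix $H_{j-1}=h$.

Let $j$ be stable. With respect to $\lambda_j(dx\mid h)\,m_{r_j(h,x;\cdot)}(dt)$, the pair $(X_j,T_j)$ has density $2(1-t)p_j(x\mid h,0)$ under label $0$ and $2t\,p_j(x\mid h,1)$ under label $1$. By (1), the Bayes risk of this experiment is (2). The statistic in (F1) is $T_{j-1}$, which proves the claim.

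Let $j$ be a target. Apply the definition of the essential supremum at rational $s$, and extend by continuity. This gives $r_j(h,x;\cdot)\le r_{j-1}(h;\cdot)$ for $\lambda_j(\cdot\mid h)$-almost every $x$. For each such $x$, (F2) shows that $T_{j-1}$ has law $\mu_y^{r_{j-1}(h;\cdot)}$ given $(h,x,y)$. This law does not involve $x$, so integrating against any $q_j$ leaves it unchanged. ∎

**Proof of Lemma 6.** An integral against $q_j$ is at most the essential supremum, which gives "$\le$" in (4).

For the reverse inequality, first let $g_0,g_1$ be bounded. Write $g_{y,j}$ for the function of $h_j$ left after eliminating the later variables. At each target, take the mechanism at $(h,y)$ to be $\lambda_j(\cdot\mid h)$ conditioned on
$$\{x:\ g_{y,j}(h,x)>g_{y,j-1}(h)-\varepsilon\}.$$
This set has positive measure and is jointly measurable in $(h,x)$. The resulting environment comes within $d\varepsilon$ of the right side of (4). Unbounded functions follow by truncation, since integrals and essential suprema commute with increasing limits.

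For (5), let $\alpha_j$ and $\beta_j$ be the intermediate functions for $\overline{\mathbb E}_0[k]$ and $\overline{\mathbb E}_1[1-k]$. We show by backward induction that
$$a\,\alpha_j(h)+b\,\beta_j(h)\ge r_j(h;a,b)\qquad\text{for all }h\text{ and }a,b\ge0.$$
For $j=d$ this reads $ak+b(1-k)\ge\min(a,b)$. At a stable index, apply the hypothesis with weights $a\,p_j(x\mid h,0)$ and $b\,p_j(x\mid h,1)$, and integrate. At a target, the function $s\mapsto s\alpha_{j-1}(h)+(1-s)\beta_{j-1}(h)$ dominates $r_j(h,x;\cdot)$ for almost every $x$. It is affine, so it dominates the concave majorant (3). ∎

**Proof of Theorem 7.** By Lemma 5, the law of $(C,Y,T_0)$ throughout $\mathcal E(\nu)$ is
$$\nu(dc)\,\eta_y(c)\,\mu_y^{r_0(c;\cdot)}(dt).$$
Bayes' rule gives (i).

The rule $\mathbf 1\{S^*>\theta\}$ is the Bayes rule given $\Phi^*$, and by (1) its cost is $V_\theta(\nu)$. For any classifier $k$, apply (4) with $g_0=\theta k$ and $g_1=(1-\theta)(1-k)$. By (5), the worst-case cost of $k$ over $\mathcal E(\nu)$ is at least $V_\theta(\nu)$. This proves (ii).

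For (iii), put $S=w_1(\Phi)$. By Lemma 2, the rule $\mathbf 1\{S>\theta\}$ has constant cost on $\mathcal E(\nu)$. By (ii), that cost is at least $V_\theta(\nu)$. The cost of thresholding a posterior $S$ at $\theta$ is $\mathbb E[\min(\theta,S)]-\theta\,\mathbb E S$. Since $S$ and $S^*$ both have mean $Q(Y=1)$, we obtain
$$\mathbb E_Q\min(\theta,S)\ge\mathbb E_Q\min(\theta,S^*)\qquad\text{for all }\theta.$$
This is the convex order. The Bayes risk for any loss is the expectation of a concave function of the posterior, which gives the last claim. ∎

**Proof of Proposition 8.** Let $j$ be the last stable index. Then $T_j=1/2$, so the classifier $k=\Pr(S^*>\theta\mid X)$ depends only on $(H_{j-1},X_j)=(h,x)$. Let $\lambda$ be the average of the two conditional laws of $X_j$ at $h$. Write their densities as $2-L$ and $L$, and put $\kappa=\int k\,d\lambda$.

Order the values $x$ by $L(x)$, breaking ties by a Borel embedding into $\mathbb R$. Let $U(x)$ be the $\lambda$-measure of the values preceding $x$. Since $\lambda$ is atomless, $U$ is uniform, and $L$ is almost surely a nondecreasing function of $U$. The map
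$$t\mapsto\int L\,\mathbf 1\{t\le U<t+\kappa\}\,d\lambda,\qquad 0\le t\le1-\kappa,$$
is continuous and nondecreasing. Its end values are the minimum and maximum of $\int Lg\,d\lambda$ over $0\le g\le1$ with $\int g\,d\lambda=\kappa$. It therefore takes the value $\int Lk\,d\lambda$, and the least such $t$ is measurable in $h$.

Let $B$ be the corresponding indicator. It has the same conditional mean as $k$ given $(H_{j-1},Y)$. Hence $(C,Y,B)$ has the law of $(C,Y,\mathbf 1\{S^*>\theta\})$ in every environment, which gives optimality. The law of $B$ given $(C,Y)$ does not depend on the environment, which gives invariance. ∎

**Proof of Theorem 9.** (i) Given $Q$, let $Q'$ make every targeted child of $Y$ uniform, regardless of its parents. This preserves the law of $(C,Y)$. By Lemma 2, it also preserves the law of $(Y,\Phi^\circ)$ for any invariant $\Phi$. Under $Q'$ no mechanism in $F$ involves $y$, so $Y\perp\!\!\!\perp X\mid C$. Thus $\Phi$ cannot improve on $C$ under $Q'$, and hence cannot do so under $Q$.

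(ii) The representation $\Phi^*$ of the enlarged model in Section 3.1 is invariant in the DAG model. Let $Z\in F$ be a stable child of $Y$. For almost all fixed mechanisms we have $0<\eta_1<1$, and the laws $p_0,p_1$ of $Z$ under the two labels differ at every configuration of its other parents. Let $\tau>0$ be their smallest total variation distance.

At each configuration, put $A=\{z:p_1(z)>p_0(z)\}$ and
$$k=\tfrac12+\tfrac12\Big(\mathbf 1_A(Z)-\tfrac{p_0(A)+p_1(A)}2\Big)\in[0,1].$$
Both $\overline{\mathbb E}_0[k]$ and $\overline{\mathbb E}_1[1-k]$ are at most $1/2-\tau/4$. By (5), $r_0(c;\frac12)<\frac12$ for every $c$. So $T_0$ is not concentrated at $1/2$, and $S^*\neq\eta_1(C)$ with positive probability in every environment. We also have $\mathbb E[S^*\mid C]=\eta_1(C)$. The Bayes risk of a strictly proper loss is strictly concave in the posterior, so Jensen's inequality is strict. ∎

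## C Proofs for Section 6

**Proof of Theorem 10.** By the definition of $\ell$ and Theorem 7(ii), the risk of $S^*$ throughout $\mathcal E(\nu)$ is
$$\int_0^1V_\theta(\nu)\,\omega(\theta)\,d\theta.\tag{6}$$

*Upper bound.* We may assume that $f$ has finite worst-case risk. Fix $c$ and any positive numbers $a_y\ge\eta_y(c)\,\overline{\mathbb E}_y[\ell_y(f)](c)$. Given $\theta$, put $u=\theta a_0$ and $v=(1-\theta)a_1$.

The ratio $\ell_0/\ell_1$ increases continuously from $0$ to $\infty$. So there is $t\in(0,1)$ with
$$\frac{u}{\ell_0(t)}=\frac{v}{\ell_1(t)}=\psi(u,v).$$
Let $D=(1-t)\ell_0(t)+t\ell_1(t)$. The function $z\mapsto(1-t)\ell_0(z)+t\ell_1(z)$ has derivative $(z-t)\omega(z)$, so its minimum is $D$. The classifier $k=\min\{1,(1-t)\ell_0(f)/D\}$ therefore satisfies $1-k\le t\ell_1(f)/D$. By (5),
$$r_0\big(c;\theta\eta_0(c),(1-\theta)\eta_1(c)\big)\le\frac{(1-t)u+tv}{D}=\psi(u,v).$$
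Since $\psi$ is homogeneous, the integral of the right side against $\omega(\theta)\,d\theta$ is at most $\Gamma(\ell)(a_0+a_1)$. Let each $a_y$ decrease to its lower bound, and integrate over $\nu$. By (4) and (6), the claimed inequality holds on each $\mathcal E(\nu)$, and hence over all environments.

*Lower bound.* Fix $a\in(0,1)$ and $\delta\in(0,1/2)$. Let $C$ be constant and $Y$ uniform. Let $W$ be a target whose reference law is uniform on $[\delta,1-\delta]$. The stable variable $Z$ reveals $Y$ unless it is erased. Under the two labels, the erasure probabilities are
$$\frac{\varepsilon a}{\ell_0(W)}\qquad\text{and}\qquad\frac{\varepsilon(1-a)}{\ell_1(W)},$$
where $\varepsilon>0$ is small enough that both are at most $1$.

Predict the label when it is revealed, and predict $W$ otherwise. This has risk $\varepsilon/2$ in every environment. On the other hand, (2), (3) and continuity in $W$ give
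$$V_\theta\ge\frac\varepsilon2\max_{\delta\le t\le1-\delta}\min\Big(\frac{\theta a}{\ell_0(t)},\frac{(1-\theta)(1-a)}{\ell_1(t)}\Big).$$
Insert this in (6) and divide by $\varepsilon/2$. As $\delta\downarrow0$, the resulting bound increases to the integral in the definition of $\Gamma(\ell)$. By Theorem 7(iii), it applies to every invariant representation. Taking the supremum over $a$ proves sharpness.

*The two constants.* For squared loss, $\psi(u,v)=(\sqrt u+\sqrt v)^2$. Since $\int_0^1\sqrt{\theta(1-\theta)}\,d\theta=\pi/8$, the integral equals $1+\frac\pi2\sqrt{a(1-a)}$. Its maximum is $1+\pi/4$.

For logarithmic loss, take $a=1/2$ and $t=\theta\le1/e$. Using $-\log(1-\theta)\le\theta/(1-\theta)$, we obtain
$$\psi\Big(\frac\theta2,\frac{1-\theta}2\Big)\ge\frac1{4\log(1/\theta)}.$$
The integral of $1/(\theta\log(1/\theta))$ diverges at $0$. ∎

## D Proofs for Section 7

If $\Phi$ is invariant and $\Phi^\circ$ is independent of $Y$, then the score equals the prior almost surely. Hence $\Phi$ is independent of $Y$ too, and it suffices to study $\Phi^\circ$.

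**Proof of Proposition 11.** Let $Y$ be uniform on $\{0,1,2\}$, followed by bits $W_1,Z_1,\dots,W_n,Z_n$. Each $W_i$ is a target with uniform reference law. Given the past, $Z_i=1$ with probability $\xi_{W_i}(Y)$, where
$$\xi_0=(0.1,\,0.4,\,0.9),\qquad \xi_1=(0.1,\,0.6,\,0.9).$$
Classify by comparing the average of the $Z_i$ with $1/4$ and $3/4$. An error requires a deviation of at least $0.15$ from the average of their conditional means. By the Azuma–Hoeffding inequality, this has probability at most $2e^{-2n(0.15)^2}\le2e^{-n/25}$.

Let $\Phi$ be invariant and let $D$ be a measurable set. For a history $h$ ending with $Z_i$, let $u_i(h)\in\mathbb R^3$ list the probabilities of $\{\Phi^\circ\in D\}$ given $h$ and each label, in the reference environment. We show by backward induction that $u_i(h)$ is a multiple of $\mathbf 1$. This holds for $i=n$, because $\Phi$ has no access to $Y$.

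Suppose that $u_i(h,v,z)=k_{vz}\mathbf 1$. Given $h$ and $W_i=v$, the corresponding vector is
$$k_{v0}\mathbf 1+(k_{v1}-k_{v0})\,\xi_v.$$
All histories have positive probability under all labels. By Theorem 3(b), this vector equals $u_{i-1}(h)$ for both $v$. Since $\mathbf 1,\xi_0,\xi_1$ are linearly independent, it is a multiple of $\mathbf 1$. At $i=0$ we obtain $\Phi^\circ\perp\!\!\!\perp Y$, and Lemma 2 extends this to every environment. ∎

**Proof of Theorem 12(i).** List the targets as $W_1,\dots,W_m$ with $S_1\subseteq\dots\subseteq S_m$. Let $S_{m+1}$ be the set of all non-target variables. Let $g_t$ be the probability mass function of $S_t$ when the targets are set to constants $w_1,\dots,w_m$.

For $u\ge t$, the set $S_t$ consists of parents of $W_u$, so it contains no descendant of $W_u$. Hence $g_t$ depends on the constants only through $w_1,\dots,w_{t-1}$. The ratio $g_{t+1}/g_t$ is then a kernel for $S_{t+1}\setminus S_t$ given $S_t$ and $W_1,\dots,W_t$. Where $g_t=0$, define it arbitrarily. These kernels define a model satisfying Assumptions 1–3 in the order
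$$S_1\setminus\{Y\},\ Y,\ W_1,\ S_2\setminus S_1,\ W_2,\ \dots,\ W_m,\ S_{m+1}\setminus S_m,$$
in which the law of $S_1$ is fixed at $g_1$.

In either model, deterministic target mechanisms make each $W_t$ a function $f_t$ of $S_t$. This follows by substitution, using the second nestedness condition in the DAG model. Every choice of functions occurs in both models, and gives the joint law
$$g_{m+1}\prod_t\mathbf 1\{w_t=f_t(s_t)\}.$$
Every other environment of either model is a mixture of these laws, obtained by drawing each target's response to each configuration in advance. Invariance with a given score and worst-case cost both depend only on the convex hull of the environments. By Lemma 2, the law of $(Y,\Phi^\circ)$ for an invariant $\Phi$ is constant on that hull. Theorem 7 therefore transfers. ∎

**Proof of Theorem 12(ii).** Let $p$ be a large prime and let $Y$ be uniform. In both cases below, variables that are not mentioned take a single value. The stable variables $A$ and $B$ are uniform on $\mathbb F_p$ and ignore their parents. The new sink $Z$ is erased when a stated equation holds, and equals $Y$ otherwise.

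We show that erasure has probability at most $2/\sqrt p$ in every environment. It suffices to check deterministic mechanisms at a fixed label. Guessing at random after an erasure then gives error at most $1/\sqrt p$.

For an invariant $\Phi$ and a measurable set $D$, let $U_y$ be the probability of $\{\Phi^\circ\in D\}$ given $Y=y$ and all covariates other than $Z$. Wherever $Z$ is erased, $U_0=U_1$. By Lemma 2, the mean of $U_y$ given $Y=y$ is the same in all environments. We show that it is also the same for both labels.

*Case 1: target $i$ is a parent of target $j$, and there is $A\in S_i\setminus S_j$.* Let $X_i\in\{0,1\}$ and $X_j\in\mathbb F_p$, and erase when $X_j=A$. Deterministic mechanisms have the form $X_i=f(A)$ and $X_j=g(X_i)$. So $X_j$ takes at most two values, and erasure has probability at most $2/p$.

The sum $\sum_aU_y(a,f(a),g(f(a)))$ does not depend on $f$ or $g$. Changing $f$ at one point gives $U_y(a,0,v)=U_y(a,1,v')$ for all $v,v'$. Thus $U_y(a,\cdot,\cdot)$ is constant. Its value is $U_y(a,0,a)$, which does not depend on $y$.

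*Case 2: Case 1 does not occur.* Then some $S_i,S_j$ are incomparable, and neither target is a parent of the other. Choose $A\in S_i\setminus S_j$ and $B\in S_j\setminus S_i$. Let $X_i,X_j\in\mathbb F_p$, and erase when $X_i+X_j=AB$.

For $X_i=f(A)$ and $X_j=g(B)$, let $n_b$ count the solutions $a$ of $f(a)+g(b)=ab$. Two distinct values of $a$ share at most one $b$, so $\sum_bn_b(n_b-1)\le p(p-1)$. By convexity, the average of the $n_b$ is at most $1+\sqrt p$. Erasure therefore has probability at most $2/\sqrt p$.

The linear functional
$$\Lambda_y(\beta)=p^{-2}\sum_{a,b,u,v}\beta(u,v\mid a,b)\,U_y(a,b,u,v)$$
is constant on product kernels $\beta=q(u\mid a)\,q'(v\mid b)$. Take a mixed second difference at the uniform kernels. It shows that $\Lambda_y$ vanishes on every array $\varphi(u\mid a)\chi(v\mid b)$ with $\sum_u\varphi(u\mid a)=\sum_v\chi(v\mid b)=0$ for all $a,b$.

Now let $\beta^*=p^{-1}\mathbf 1\{u+v=ab\}$. For each $(a,b)$, the matrix $\beta^*-p^{-2}$ has zero row and column sums. Hence $\beta^*-p^{-2}$ is a sum of arrays of the preceding form. The constant value of $\Lambda_y$ therefore equals $\Lambda_y(\beta^*)$. On the support of $\beta^*$ the sink is erased, so $\Lambda_0(\beta^*)=\Lambda_1(\beta^*)$.

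In both cases $\Phi^\circ$ is independent of $Y$ in every environment. Taking $p\ge\varepsilon^{-2}$ completes the proof. ∎
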